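\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathit{Regret}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\Seek}{\mathsf{Seek}}
\newcommand{\Hold}{\mathsf{Hold}}
\newcommand{\Ladder}{\mathsf{Ladder}}
\newcommand{\Tree}{\mathsf{Tree}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ang}{ang}

\title{Online Bandit Nonlinear Control without Incremental Stability:\\ A Sharp Threshold in the Mean Shadowing Time}
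\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how little stability a controller can have and still serve as a benchmark in online bandit nonlinear control. Existing regret bounds require the benchmark to forget its initial state. We remove this requirement, and assume instead that the pool contains a randomized mixing controller of unknown identity. Let $p(s)$ be the probability that the benchmark controller, after a random restart, stays near its nominal trajectory for $s$ steps. We prove that sublinear regret can be guaranteed if and only if $\sum_s p(s)=\infty$. The nominal trajectory may therefore be marginally stable, or even so unstable that almost every restart eventually loses it. For $p(s)=s^{-a}$ with $0<a<1$, the minimax regret is $T/\sqrt{\log T}$ up to a factor of $\log\log T$. A single algorithm, \textbf{P}robe, \textbf{H}old \textbf{A}nd \textbf{S}elect by \textbf{E}xp3 (PHASE), attains both upper bounds without knowing $p$, and keeps the state bounded in the presence of destabilizing controllers.
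\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner who abandons an arm can return to it at any time. In online control this need not be so. The arms are controllers, and regret is measured against the \textit{nominal trajectory} that a controller would have produced had it been used from the beginning. After one experiment with another controller, the learner is off that trajectory. If the dynamic $x_{t+1}=f(x_t,u_t,w_t)$ and the disturbances are unknown, the learner cannot even compute where the trajectory is.

In this paper, we study the \textit{online bandit nonlinear control} problem of \citet{li} and \citet{kim}. A learner switches among $N$ given controllers, some of them destabilizing, along a single trajectory, and observes only the states and the incurred costs. Both works solve the problem of returning through incremental stability: under the benchmark controller, any two trajectories satisfy
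\begin{equation}\label{incr}
\|x_t-\tilde x_t\|\le\beta(t)\|x_0-\tilde x_0\|.
\end{equation}
\citet{li} take $\beta$ to be exponentially decaying, and \citet{kim} ask only that $\beta(t)\to0$. We determine how far this relaxation can be taken.

\textbf{Motivation and contribution.} \citet{kim} motivate weak stability by gradient dynamics of convex functions with a continuum of minimizers, and most controllers in their nonlinear experiment are only locally stabilizing. Neither situation satisfies (\ref{incr}) with $\beta(t)\to0$, since two trajectories may stay apart forever. In fact, once $\beta(\tau)\le1/2$, iterating (\ref{incr}) gives exponential decay. A different notion is needed.

We let the learner restart at random, by means of a dithering controller in the pool. The \textit{shadowing time} is the time for which the benchmark controller then stays close to its nominal trajectory, and $p(s)$ bounds its tail probability from below. Our results are as follows.

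\hspace{2.7mm} 1. \textit{A sharp threshold.} Sublinear regret can be guaranteed if and only if $\sum_sp(s)=\infty$, that is, the mean shadowing time is infinite (Theorems \ref{thm:threshold} and \ref{thm:lower}). In particular, $\beta$ in (\ref{incr}) may \textit{grow}. An error that evolves as a double integrator lies exactly at the critical exponent, on the learnable side.

\hspace{2.7mm} 2. \textit{The minimax rate.} For $p(s)=s^{-a}$ with $0<a<1$, the minimax regret is $T/\sqrt{\log T}$ up to a factor of $\log\log T$ (Theorems \ref{thm:rate} and \ref{thm:lower}). The power of the logarithm does not depend on $a$. The regret is strictly larger but still sublinear at $a=1$, and it is linear for $a>1$.

\textbf{Algorithm Design.} The basic move is to restart, and to hold the new trajectory while its average cost stays below a threshold. We use it in two ways. First, when the mean shadowing time is infinite, rare long holds pay for the many failed restarts. Second, to obtain the optimal rate, we apply the move recursively. At each time scale, either holds are long and lower the cost, or they are short and filter out bad trajectories. Filtering multiplies the probability of holding a good trajectory. This probability cannot exceed one, so the cost must go down. Table \ref{tab} compares the results with earlier ones.

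\begin{table}[t]
\small\centering
\caption{Benchmarks and regret. Only the dependence on $T$ is shown. The last four rows use Assumption \ref{as:mix}.}\label{tab}
\vspace{1mm}
\begin{tabular}{|c|c|c|c|}\hline
Work & Benchmark & Upper bound & Lower bound\\\hline
\citet{li} & (\ref{incr}), exponential $\beta$ & $\tilde O(T^{2/3})$ & \\\hline
\citet{kim} & (\ref{incr}), $\beta(t)=O(1/t)$ & $\tilde O(T^{2/3})$ & \\\hline
\citet{fkt} & finite-state, constant $p$ & $O(T\log\log T/\log^{1/4}T)$ & $\Omega(T/\log^{3/2}T)$\\\hline
This paper & $p(s)=s^{-a}$, $0<a<1$ & $O(T\log\log T/\sqrt{\log T})$ & $\Omega(T/\sqrt{\log T})$\\\hline
This paper & $p(s)=1/s$ & $o(T)$ & $\Omega(T/\sqrt{\log\log T})$\\\hline
This paper & $\sum_sp(s)=\infty$ & $o(T)$ & \\\hline
This paper & $\sum_sp(s)<\infty$ & $O(T)$ & $\Omega(T)$\\\hline
\end{tabular}
\end{table}

\textbf{Related works.} \textit{Online switching control} combines Exp3 \citep{auer} and mini-batches \citep{arora} with the removal of controllers that violate a stability certificate \citep{li,kim}. We reuse this falsification step. Recent work on the full-information version still assumes exponential incremental stability \citep{nakamura}. \citet{xu} characterizes learnability for general policy classes when the system is linear and known and the cost functions are revealed. There the nominal trajectories can be simulated, which is impossible in our setting.

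\textit{Bandits with stateful policies} \citep{fkt} are the closest earlier work. In their hidden bandit, a restart finds the benchmark with a constant probability $p$, and the benchmark is never lost while the learner stays. They prove regret $O(p^{-1/2}T\log\log T/\log^{1/4}T)$, which is vacuous when $p$ decays polynomially with the horizon. The ladder of thresholds and the choice of a time scale at which the benchmark cost is nearly constant are their ideas. We adapt them to heavy-tailed shadowing times to prove Theorem \ref{thm:threshold}. To our knowledge, the recursive filter and its analysis (Lemma \ref{lem:tree}) are new.

\textit{Lower bounds} based on noise attached to a binary tree are due to \citet{dekel} and \citet{fkt}; the Laplace version that we use is the tree mechanism of \citet{dwork}. We combine it with a piecewise linear intermittent map of the kind studied by \citet{pm} and \citet{gw}.

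\textbf{Outline.} Section \ref{sec:form} formulates the problem and Section \ref{sec:alg} describes PHASE. Section \ref{sec:main} states the guarantees and proves the central lemma. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. The appendices contain the remaining proofs.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $z_+=\max\{z,0\}$, and $\clip$ for the projection onto $[0,1]$. The symbol $\tilde O(\cdot)$ hides logarithmic factors. Hidden constants may depend on $\|x_0\|$ and on the constants and functions named in Section \ref{sec:form}, but not otherwise on the dynamic, the disturbances or the costs.

\section{Problem Formulation}\label{sec:form}

Consider the system $x_{t+1}=f(x_t,u_t,w_t)$ with $x_t\in\mathbb R^d$. The disturbances $w_t$, with $\|w_t\|\le w_{\max}$, and the costs $c_t$ are unknown, arbitrary, and fixed in advance. At each time $t=0,\dots,T-1$, an algorithm observes $x_t$, selects $i_t\in\{1,\dots,N\}$, applies $u_t=\pi_{i_t}(x_t,\xi_t)$, and observes $c_t(x_t,u_t)$. The $\xi_t$ are i.i.d.\ random seeds. A controller that ignores its seed is called deterministic.

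\begin{assumption}[Dynamic, costs and controllers]\label{as:lip}
The unknown dynamic $f$ is $L_f$-Lipschitz, with $\|f(0,0,0)\|\le L_f$. Each $\pi_i(\cdot,\xi)$ is $L_\pi$-Lipschitz, with $\|\pi_i(0,\xi)\|\le L_\pi$. For all state-action pairs $z,z'$, we have $|c_t(z)-c_t(z')|\le L_c(1+\|z\|+\|z'\|)\|z-z'\|$ and $|c_t(0)|\le L_c$. The constants $L_\pi$ and $L_c$ are known.
\end{assumption}

As in \citet{kim}, the learner is given a non-increasing function $\beta$ with $\beta(0)\ge1$ and $\beta(t)\to0$, and a radius $\rho=\gamma w_{\max}>0$.

\begin{definition}[Input-to-state stable controller]
A controller is ISS if its closed loop satisfies $\|x_t\|\le\beta(t)\|x_0\|+\rho$ for all $t$, all initial states, all admissible disturbances and all seeds. The set of the remaining, destabilizing, controllers is denoted by $\U$.
\end{definition}

This is only a boundedness property, and it puts no restriction on the motion inside the ball of radius $\rho$. Fix any $\tau$ with $\beta(\tau)\le1/2$, and let $\X$ be the closed ball of radius $r_0=4\rho+\|x_0\|$. An ISS controller maps $\X$ into $\X$ in $\tau$ steps.

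\begin{assumption}[Mixing controller]\label{as:mix}
There exist an ISS controller $i^\circ$, a number $c_0>0$, an integer $k_0\ge1$, and probability measures $\nu_t$ with the following property. For all $t\ge s\ge k_0$, if $i^\circ$ is run from any $x_{t-s}\in\X$, then the law of $x_t$ is at least $c_0\nu_t$. None of $i^\circ,c_0,k_0,\nu_t$ is known.
\end{assumption}

This is Doeblin's condition, and dither provides it (see Section \ref{sec:ex}). It is not assumed by \citet{li} or \citet{kim}. Once (\ref{incr}) is dropped, however, some means of returning to the nominal trajectory is necessary: without its mixing controller, the system in Appendix \ref{app:lower} forces linear regret.

For a deterministic controller $i$, let $\Phi^i_{t,j}(x)$ be the state at time $t+j$ when $i$ is run from $x_t=x$ under the actual disturbances. Its nominal states are $x^i_t=\Phi^i_{0,t}(x_0)$, and its nominal actions are $u^i_t$.

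\begin{definition}[Shadowable controller]\label{def:shadow}
Let $p:\{1,2,\dots\}\to(0,1]$ be non-increasing. A deterministic ISS controller $i$ is \textit{$p$-shadowable} if for every $\delta\in(0,1]$ there is a $\kappa(\delta)\ge k_0$ such that, for all $t\ge\kappa(\delta)$ and $s\ge1$,
\[
\nu_t\bigl\{x:\ \|\Phi^i_{t,j}(x)-x^i_{t+j}\|\le\delta\ \text{ for all }\kappa(\delta)\le j\le s\bigr\}\ \ge\ \frac{p(s)}{\kappa(\delta)}.
\]
\end{definition}

\begin{definition}[Regret]
The regret against controller $i$ is $\Reg_T(i)=\E\sum_{t=0}^{T-1}[c_t(x_t,u_t)-c_t(x^i_t,u^i_t)]$.
\end{definition}

\section{Algorithm Description}\label{sec:alg}

We use one published result.

\begin{lemma}[Exp3; {\citealp[Theorem 3.1]{bcb}}]\label{lem:exp3}
Consider $R$ rounds with $A$ arms and losses in $[0,1]$. The loss vector of a round may be random and depend on the past, but given the past it is independent of the arm drawn in that round. Then Exp3 with learning rate $\sqrt{2\ln A/(RA)}$ has expected average loss at most that of any fixed arm plus $\sqrt{2A\ln A/R}$.
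\end{lemma}

The inner routines of PHASE are strategies for the following game.

\begin{definition}[Restart game]
An instance has $K$ rounds and a fixed hidden benchmark $\ell^*_1,\dots,\ell^*_K\in[0,1]$. In round $b$, the player either \textit{restarts}, which draws a new hidden path $(y_b,\dots,y_K)$ with entries in $[0,1]$, or \textit{stays} on the current path. The player then pays and observes $y_b$. Round $1$ is a restart.

A path drawn in round $b$ is \textit{locked for $s$ rounds} if $y_{b'}\le\ell^*_{b'}$ for $b\le b'\le\min\{b+s-1,K\}$. The instance has \textit{profile} $q$ if, for every $s$, each new path is locked for $s$ rounds with probability at least $q(s)$ given the past. It is \textit{independent} if the conditional law of a new path depends only on $b$. The \textit{gap} of a strategy is $\frac1K\E\sum_b(y_b-\ell^*_b)$.
\end{definition}

Below, the loss of an interval of rounds means the average of $y_b$ over it. The parameters $K,h,B,J,1/\epsilon$ of the strategies are powers of two.

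\textbf{The strategy $\Ladder(h,B,\epsilon)$.} Here $\epsilon^3B\ge1$ and $hB\le K$. The game is cut into blocks of $B$ units, each unit having $h$ rounds. Every block begins with a restart and with the threshold $\theta=0$. A \textit{failure} occurs at the end of a unit if the average loss since the last restart exceeds $\theta$. The player restarts after each failure and otherwise stays. After every $\epsilon^2B$ failures, $\theta$ increases by $\epsilon$.

\textbf{The strategy $\Tree(J,B)$.} Here $J\ge8$, $R=J^6$, $n_j=(RB)^j$, and $n_J\le K$. A block of level $j\ge1$ has $n_j$ rounds. It consists of $R$ \textit{segments}, each made of $B$ blocks of level $j-1$, which we call its \textit{children}. Let $\Theta=\{0,1/J,\dots,1\}$. Algorithm \ref{alg:tree} defines $\Play_j$, which aims at a low loss, and $\Seek_j$, which aims to finish on a locked path. The strategy $\Tree(J,B)$ runs $\Play_J$ on consecutive blocks of level $J$. By induction, every routine begins with a restart.

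\begin{algorithm}[t]
\caption{Routines of $\Tree(J,B)$}\label{alg:tree}
\small
$\Play_0$ and $\Seek_0$ consist of a single restart. For $j\ge1$:

\smallskip
$\Hold_j(\theta)$, on a segment. Begin in the state \textit{free}. For each child in turn:

\hspace{4mm} If free, then with probability $1-J^{-2}$ run $\Play_{j-1}$ on the child and remain free.

\hspace{8mm} With probability $J^{-2}$, run $\Seek_{j-1}$ on it instead, set $Z=0$, and become \textit{holding}.

\hspace{4mm} If holding, stay throughout the child, add $(\text{its loss}-\theta)$ to $Z$, and become free if $Z>0$.

\smallskip
$\Play_j$, on a block. Run Exp3 over the $R$ segments with $J+2$ arms:

\hspace{4mm} $\Hold_j(\theta)$ for each $\theta\in\Theta$, and the \textit{plain} arm, which runs $\Play_{j-1}$ on every child.

\smallskip
$\Seek_j$, on a block. With probability $1/2$ each, do one of the following:

\hspace{4mm} (a) run $\Seek_{j-1}$ on a uniformly random child;

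\hspace{4mm} (b) run $\Hold_j(\theta)$ on a uniformly random segment, with $\theta$ uniform in $\Theta$.

\hspace{4mm} Restart in every earlier round of the block, and stay in every later round.
\end{algorithm}

Let $\mathcal R(K)$ be the list of all these strategies, so that $|\mathcal R(K)|=O(1+\log^3K)$. PHASE, given in Algorithm \ref{alg:phase}, selects among them. It divides time into \textit{slots} of $\tau$ steps and \textit{epochs} of $L$ slots, where $L$ is the power of two in $(T^{1/3}/2,T^{1/3}]$ and $T\ge64$. Let $M$ be a bound on $|c_t(x,\pi_i(x,\xi))|$ for $\|x\|\le\beta(0)r_0+\rho$, computed from Assumption \ref{as:lip}. The normalized cost is $\tilde c_t=\clip(\frac12+\frac{c_t(x_t,u_t)}{2M})$.

\begin{algorithm}[t]
\caption{PHASE}\label{alg:phase}
\small
\textbf{Input:} $T,\beta(\cdot),\rho,\tau,M$. Active set $\mathcal P=\{1,\dots,N\}$. An instance of Exp3 whose arms are the tuples $(i,i',k,\Sigma)$, where $i,i'$ are controllers, $k\in[2,\sqrt L]$ is a power of two, and $\Sigma\in\mathcal R(L/k^2)$.
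\begin{algorithmic}[1]
\FOR{each complete epoch}
\STATE Draw $(i,i',k,\Sigma)$ from Exp3, and start a fresh copy of $\Sigma$.
\FOR{each batch of $k^2$ slots in the epoch}
\STATE If $\Sigma$ restarts, schedule $i'$ for the first $k$ slots and $i$ for the others. If it stays, schedule $i$ throughout.
\FOR{each slot of the batch, with start time $t$}
\STATE Run the scheduled controller, or the controller $\min\mathcal P$ if the scheduled one is not in $\mathcal P$.
\STATE If $\|x_{t+s}\|>\beta(s)\|x_t\|+\rho$ for some $s\le\tau$, remove the controller just used from $\mathcal P$.
\ENDFOR
\STATE Report to $\Sigma$ the batch average of $\tilde c_t$, with the first $k$ slots counted as zero.
\ENDFOR
\STATE Report to Exp3 the epoch average of $\tilde c_t$.
\ENDFOR
\STATE In the remaining slots, run $\min\mathcal P$ with the same removal test.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

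Assumptions \ref{as:lip} and \ref{as:mix} are in force throughout.

\subsection{Stability}

Let $H(t)=\sum_{s<t}\beta(s)$. Since $H(\tau)/\tau\to0$, the factor in front of $\gamma w_{\max}T$ below can be made arbitrarily close to one by the choice of $\tau$.

\begin{theorem}[Finite-gain stability]\label{thm:stab}
Every run of Algorithm \ref{alg:phase} satisfies $\max_{t\le T}\|x_t\|\le\exp(O(|\U|+1))$ and
\[
\sum_{t=0}^{T-1}\|x_t\|\le\Bigl(1+\frac{2H(\tau)}{\tau}\Bigr)\gamma w_{\max}T+\exp(O(|\U|+1)).
\]
\end{theorem}

The proof, in Appendix \ref{app:stab}, is the falsification argument of \citet{li}.

\subsection{Regret}

\begin{theorem}[Infinite mean shadowing time suffices]\label{thm:threshold}
Suppose that $\sum_sp(s)=\infty$. For fixed $N$, Algorithm \ref{alg:phase} achieves $\Reg_T(i)\le o(T)$ against every $p$-shadowable controller $i$.
\end{theorem}

\begin{theorem}[Regret bound]\label{thm:rate}
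Suppose that $i$ is $p$-shadowable with $p(s)=s^{-a}$, $0\le a<1$, and with $\kappa(\delta)$ bounded by a polynomial in $1/\delta$. Then Algorithm \ref{alg:phase} achieves
\[
\Reg_T(i)\le O\Bigl(\frac{T\log\log T}{\sqrt{\log T}}\Bigr)+\tilde O(NT^{2/3})+T^{1/3}\exp(O(|\U|+1)).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For each $p$ below, there exist a dynamic with $d=2$, a pool with $N=3$ and $\U=\emptyset$, a function $\kappa$, and a constant $c>0$ with the following property. For every $T\ge16$ and every algorithm, there are disturbances and costs for which the assumptions hold with constants independent of $T$, and some controller $i$ is $p$-shadowable with this $\kappa$ and satisfies
\[
\Reg_T(i)\ge\begin{cases}
cT&\text{if }\sum_sp(s)<\infty,\\
cT/\sqrt{\log\log T}&\text{if }p(s)=1/s,\\
cT/\sqrt{\log T}&\text{if }p(s)=s^{-a},\ 0<a<1.
\end{cases}
\]
In the last two cases, $\kappa(\delta)=O(1/\delta)$. The algorithm may know $f$ and $p$.
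\end{theorem}

Theorem \ref{thm:rate} rests on Lemma \ref{lem:tree}. We first record a standard maximal inequality.

\begin{lemma}\label{lem:pass}
Let $a_1,\dots,a_B\in\mathbb R$ and $\epsilon>0$. Call an index $l$ \textit{passing} if $\sum_{r=l}^{l'}(a_r-\epsilon)\le0$ for all $l\le l'\le B$. At most $\epsilon^{-2}\sum_ra_r^2$ indices are not passing.
\end{lemma}

\begin{proof}
Take the first index that is not passing, together with an interval that starts there and has average above $\epsilon$. Repeat to the right of this interval. The resulting intervals are disjoint and cover all indices that are not passing. By Jensen's inequality, the sum of $a_r^2$ over each interval is at least $\epsilon^2$ times its length.
\end{proof}

\begin{lemma}[Exploit or filter]\label{lem:tree}
Suppose that $\Gamma:=\frac{B}{J^2(J+1)}\ge1$. On every independent instance with profile $q$, and for all $\epsilon\in[1/J,1]$ and $\eta\in(0,1)$, the gap of $\Tree(J,B)$ is at most
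\[
4\epsilon+\frac3J+2^{-\lfloor\eta J\epsilon^2/5\rfloor}+\frac{2^J}{q(n_J)\,\Gamma^{(1-\eta)J}}.
\]
\end{lemma}

\begin{proof}
It suffices to treat one block $I_J$ of level $J$. Call a path \textit{good} if it is locked for $n_J$ rounds. A good path drawn in $I_J$ costs at most $\ell^*_b$ in every remaining round $b$ of $I_J$. Since every routine begins with a restart and the instance is independent, a run of a routine is independent of all that precedes it.

For a block $I\subseteq I_J$ of level $j$, let $m(I)$ be the average of $\ell^*$ on $I$. Let $v(I)$ be the expected loss of $\Play_j$ on $I$, and let $\lambda(I)$ be the probability that $\Seek_j$ on $I$ ends on a good path. Define the \textit{excess}
\[
e(I)=\bigl(v(I)-m(I)-4\epsilon-3j/J^2\bigr)_+\in[0,1].
\]
We must bound $e(I_J)$ by the last two terms in the statement. For $j\ge1$, write $\avg$ for the average over the $RB$ children $I'$ of $I$, and let $\sigma^2(I)=\avg\,(m(I')-m(I))^2$.

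\textit{Step 1: long holds lower the excess.} Since $2(J+2)\ln(J+2)\le J^2$ for $J\ge8$, the error term of Lemma \ref{lem:exp3} in $\Play_j$ is at most $J^{-2}$. Comparison with the plain arm gives $v(I)\le\avg v(I')+J^{-2}$, and hence
\begin{equation}\label{sub}
e(I)\le\avg e(I').
\end{equation}

Now suppose that $e(I)>0$. Then $m(I)<1-4\epsilon$, so we can fix $\theta\in\Theta$ with $m(I)+\epsilon\le\theta\le m(I)+2\epsilon$. Let $F(I')$ be the probability that $\Hold_j(\theta)$, run on the segment containing $I'$, is free when $I'$ begins. The losses of the children in one hold sum to at most $\theta$ times their number plus one, because $Z\le0$ before the last of them. The call to $\Seek_{j-1}$ that starts the hold also has loss at most one. The expected number of these calls per child is at most $J^{-2}$. Comparison with the arm $\Hold_j(\theta)$ therefore gives
\[
v(I)\le\avg\bigl[F(I')v(I')+(1-F(I'))\theta\bigr]+3J^{-2}.
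\]
Subtract $m(I)+4\epsilon+3j/J^2$ from both sides, and use $m(I)=\avg m(I')$ and then $z\le\epsilon+z^2/(4\epsilon)$. We obtain
\begin{align}
e(I)&\le\avg\bigl[e(I')+(1-F(I'))(m(I)-m(I')-2\epsilon)\bigr]\nonumber\\
&\le\avg e(I')-\epsilon\avg(1-F(I'))+\frac{\sigma^2(I)}{4\epsilon}.\label{cover}
\end{align}

Apply Lemma \ref{lem:pass} in each segment to the numbers $m(I')-m(I)$. Set $\phi(I')=F(I')$ if $I'$ is the last child of its segment or is followed by a passing child, and set $\phi(I')=0$ otherwise. The second case covers a fraction at most $\sigma^2(I)/\epsilon^2$ of the children. Together with (\ref{cover}), this yields
\begin{equation}\label{defect}
\avg(1-\phi(I'))\le\frac{\avg e(I')-e(I)}{\epsilon}+\frac{5\sigma^2(I)}{4\epsilon^2}\qquad\text{if }e(I)>0.
\end{equation}
If $e(I)=0$, set $\phi(I')=0$ for all children of $I$.

\textit{Step 2: short holds filter.} Let $e(I)>0$, and run $\Hold_j(\theta)$ on a segment with $\theta$ as above. For a child $I'$ with $\phi(I')>0$, consider the event that the routine is free at $I'$, calls $\Seek_{j-1}$, and obtains a good path. It has probability $\phi(I')J^{-2}\lambda(I')$. On this event, $Z$ remains nonpositive until the end of the segment, by the passing property and $\theta\ge m(I)+\epsilon$. These events are thus disjoint, and each of them ends the segment on a good path. Option (b) of $\Seek_j$ selects a given segment and this $\theta$ with probability $1/(R(J+1))$. Adding option (a), we get
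\[
\lambda(I)\ge\tfrac12\avg\bigl[(1+\Gamma\phi(I'))\lambda(I')\bigr]\ge\tfrac12\avg\bigl[\Gamma^{\phi(I')}\lambda(I')\bigr],
\]
where the second inequality uses $\Gamma^\phi\le1-\phi+\phi\Gamma$. If $e(I)=0$, the same bound follows from option (a) alone.

Let $I_J\supset I_{J-1}\supset\dots\supset I_0$ be obtained by repeatedly choosing a uniformly random child. Since $\lambda(I_0)\ge q(n_J)$, iteration gives
\begin{equation}\label{amp}
1\ge\lambda(I_J)\ge q(n_J)\,2^{-J}\,\E\,\Gamma^{\sum_{j<J}\phi(I_j)}.
\end{equation}

\textit{Step 3: most levels filter.} Define
\[
Y=\sum_{j=1}^J(1-\phi(I_{j-1}))\,\mathbf 1\{e(I_j)>0\},
\]
and reveal its terms in the order $j=J,\dots,1$. Along the descent, $e(I_j)$ is a $[0,1]$-valued submartingale by (\ref{sub}), so its expected total increase is at most $1$. Likewise, $m(I_j)$ is a $[0,1]$-valued martingale, so the expected sum of the $\sigma^2(I_j)$ is at most $1/4$. Both facts hold from any block onward. By (\ref{defect}), the conditional expectation of the unrevealed part of $Y$ is always at most $\frac1\epsilon+\frac5{16\epsilon^2}\le\frac2{\epsilon^2}$.

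We now use the argument of \citet{khas}. When the partial sum first reaches $5r/\epsilon^2$ for an integer $r\ge0$, it overshoots by at most one. To reach $5(r+1)/\epsilon^2$, it must gain at least $4/\epsilon^2$ more. By Markov's inequality, this has conditional probability at most $1/2$. Hence
\[
\Prob(Y\ge\eta J)\le2^{-\lfloor\eta J\epsilon^2/5\rfloor}.
\]

Finally, stopping the submartingale $e(I_j)$ at its first zero shows that it stays positive throughout with probability at least $e(I_J)$. If this happens and $Y<\eta J$, then $\sum_{j<J}\phi(I_j)\ge(1-\eta)J$. Thus (\ref{amp}) implies
\[
1\ge q(n_J)\,2^{-J}\,\Gamma^{(1-\eta)J}\bigl(e(I_J)-2^{-\lfloor\eta J\epsilon^2/5\rfloor}\bigr),
\]
which is the required bound.
\end{proof}

\textit{Proof sketch of Theorems \ref{thm:threshold} and \ref{thm:rate}:} An epoch played with the controllers $(i,i^\circ)$ is a restart game whose profile is a rescaling of $p$. For Theorem \ref{thm:threshold}, the divergence of $\sum_sp(s)$ provides any number of disjoint ranges of time scales, each with a large mean holding time. The benchmark cost is nearly constant across most of these ranges, and $\Ladder$ succeeds there. For Theorem \ref{thm:rate}, probes of polylogarithmic length make the game nearly independent. Taking $B$ to be a large power of $J$ makes the last term in Lemma \ref{lem:tree} negligible, and leaves room for $J$ of order $\log T/\log\log T$. The full proofs are in Appendix \ref{app:regret}. \qed

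\textit{Proof sketch of Theorem \ref{thm:lower}:} The benchmark rests on a weakly repelling equilibrium, which the disturbances rotate so that the state reveals nothing. Bounded costs can carry noise of size about $D^{-1/2}$ on each of $D$ time scales. For a cost advantage of comparable size, $s$ observations change the likelihood ratio by only a small power of $s$, which the decay of $p(s)$ cancels. It is enough to take $D$ logarithmic in the truncated mean shadowing time. The full proof is in Appendix \ref{app:lower}. \qed

\begin{remark}[Incrementally stable benchmarks]
PHASE retains the rate $\tilde O(T^{2/3})$, for fixed $N$, against a deterministic ISS controller $i$ that satisfies (\ref{incr}). Indeed, an arm with $i'=i$ runs $i$ for a whole epoch. Iterating (\ref{incr}) shows that the distance to $x^i_t$ halves in every slot, so an epoch that starts in $\X$ has excess cost $O(1)$. Step 1 in the proof of Lemma \ref{lem:red} then gives the claim.
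\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:lower} is a worst-case statement for algorithms that switch within the pool. A particular system with summable $p$ may still be learnable. We do not claim that Theorem \ref{thm:rate} is optimal at $a=0$.
\end{remark}

\section{Examples}\label{sec:ex}

Consider a saturating system $x_{t+1}=f_1(x_t,w_t)+u_t$ with $f_1$ bounded and Lipschitz. Suppose that the benchmark $i$ has bounded actions, and that another controller draws $u_t$ uniformly from a large ball. Both are ISS for a suitable $\rho$. Assumption \ref{as:mix} holds with $k_0=1$ and with $\nu_t$ uniform on a fixed ball that contains the unit neighborhood of every $x^i_t$, $t\ge1$. Definition \ref{def:shadow} then reduces to a volume estimate for the error $\varepsilon_t=x_t-x^i_t$ under controller $i$. In each example, $\kappa$ is polynomial in $1/\delta$.

\textit{Example 1:} Suppose that $\|\varepsilon_{t+s}\|\le\hat\beta(s)\|\varepsilon_t\|$ for $\varepsilon_t$ in a fixed neighborhood of zero, where $\hat\beta\ge1$ is \textit{non-decreasing}. A ball of radius proportional to $\delta/\hat\beta(s)$ gives $p(s)=\hat\beta(s)^{-d}$. The regret is therefore sublinear whenever $\sum_s\hat\beta(s)^{-d}=\infty$. A constant $\hat\beta$ covers local exponential stability. It also covers small projected gradient steps on smooth convex functions, which are nonexpansive.

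\textit{Example 2:} Let $d=1$ and $\varepsilon_{t+1}=\varepsilon_t+\varepsilon_t|\varepsilon_t|^{r-1}$ near zero, with $r>1$. Every small nonzero error grows. An error needs $\Omega(|\varepsilon|^{1-r})$ steps to double, so $p(s)=s^{-1/(r-1)}$. Theorem \ref{thm:threshold} applies for $r\ge2$, and Theorem \ref{thm:rate} applies for $r>2$.

\textit{Example 3:} Let $\varepsilon_{t+1}=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]\varepsilon_t$ near zero. A position error of at most $\delta/4$ and a velocity error of at most $\delta/(4s)$ keep the error below $\delta$ for $s$ steps. Hence $p(s)=1/s$, and the regret is sublinear.

\section{Conclusion}\label{sec:con}

When the pool contains a mixing controller, online bandit nonlinear control does not need incremental stability. A shadowing profile guarantees sublinear regret exactly when its mean is infinite. For power laws below the critical exponent, the minimax regret is $T/\sqrt{\log T}$ up to a factor of $\log\log T$, so weakly unstable benchmarks can be learned but not at a polynomial rate. It remains open to remove this factor, and to find the exact rate at $p(s)=1/s$, where we have shown only that it lies between $\Omega(T/\sqrt{\log\log T})$ and $o(T)$.

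\appendix

\section{Stability Proof}\label{app:stab}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Call a slot \textit{faulty} if a controller is removed in it. ISS controllers are never removed, so $\mathcal P$ is never empty and at most $|\U|$ slots are faulty. Let $d_j=(\|x_{j\tau}\|-2\rho)_+$.

If slot $j$ is not faulty, then $\|x_{(j+1)\tau}\|\le\frac12\|x_{j\tau}\|+\rho$, so $d_{j+1}\le d_j/2$. By Assumption \ref{as:lip}, every step satisfies $1+\|x_{t+1}\|\le C(1+\|x_t\|)$ for a constant $C$. Thus, in any slot, all states and also $d_{j+1}$ are $O(1+d_j)$. It follows that $\max_jd_j$ and $\max_t\|x_t\|$ are at most $\exp(O(|\U|+1))$. Since $d_j$ decays geometrically between faulty slots,
\begin{equation}\label{sumd}
\sum_jd_j\le2(|\U|+1)\max_jd_j\le\exp(O(|\U|+1)).
\end{equation}
The state norms in a slot that is not faulty sum to at most $H(\tau)(2\rho+d_j)+\tau\rho$. Summing over these slots and adding the faulty ones proves the theorem.
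\end{proof}

Call a slot \textit{irregular} if it is faulty or starts outside $\X$. In the latter case $d_j>2\rho$. By (\ref{sumd}), there are at most $\exp(O(|\U|+1))$ irregular slots.

\section{Regret Proof for Algorithm \ref{alg:phase}}\label{app:regret}

\begin{lemma}[Reduction to the restart game]\label{lem:red}
Let $i$ be $p$-shadowable, let $\delta\in(0,1]$, and let $k$ be a power of two with $\max\{2,\kappa(\delta)\}\le k\le\sqrt L$. Put
\[
q(s)=c_0\,p(sk^2\tau)/\kappa(\delta).
\]
Suppose that a strategy drawn from some fixed distribution on $\mathcal R(L/k^2)$ has expected gap at most $g\ge0$ on every instance with profile $q$. Then
\[
\Reg_T(i)\le O\bigl(T(g+\delta+1/k)\bigr)+\tilde O(NT^{2/3})+T^{1/3}\exp(O(|\U|+1)).
\]
If $k\ge\log^2T$ and $T$ is large, the hypothesis is needed only for independent instances.
\end{lemma}

\begin{proof}
\textit{Step 1: comparison with a fixed arm.} Let $\tilde c^{\,i}_t$ be the normalized cost on the nominal trajectory. Clipping is inactive there, and on all slots that are not irregular. By Appendix \ref{app:stab},
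\[
\Reg_T(i)\le2M\,\E\sum_t(\tilde c_t-\tilde c^{\,i}_t)+\exp(O(|\U|+1)).
\]
Define the loss of each arm in an epoch as the average normalized cost that it would incur from the current state and active set, with fresh randomness. There are $O(T^{2/3})$ epochs of length $O(T^{1/3})$, and $O(N^2\log^4T)$ arms. By Lemma \ref{lem:exp3}, we may replace the losses of the algorithm by those of any fixed mixture of arms, at a price of $\tilde O(NT^{2/3})$. The epochs that start outside $\X$ and the final incomplete epoch contribute at most $T^{1/3}\exp(O(|\U|+1))$.

\textit{Step 2: an epoch is a restart game.} Consider an arm $(i,i^\circ,k,\Sigma)$ in an epoch that starts in $\X$. Both controllers are ISS, so they are active, and every slot starts in $\X$. The rounds of the game are the batches. Since $i$ is deterministic, the state at the end of a probe determines all losses reported until the next restart. These losses form the path.

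At the end of a probe, the time $t$ is at least $k\ge\kappa(\delta)\ge k_0$, and the conditional law of $x_t$ is at least $c_0\nu_t$. With conditional probability at least $q(s)$, the state $x_t$ thus lies in the set of Definition \ref{def:shadow} for the horizon $sk^2\tau$. In that case, in each of the first $s$ batches, all counted steps except at most $k$ are within $\delta$ of the nominal trajectory. Under controller $i$, the normalized cost is $C_1$-Lipschitz in the state on the ball of radius $\beta(0)r_0+\rho$, for a constant $C_1$. The game therefore has profile $q$ for the benchmark
\[
\ell^*_b=\min\bigl\{1,\ (\text{average of }\tilde c^{\,i}_t\text{ over batch }b)+C_1\delta+1/k\bigr\}.
\]
The true average of $\tilde c_t$ in a batch exceeds the reported loss by at most $1/k$. With $\Sigma$ drawn from the given distribution, the expected epoch average of $\tilde c_t-\tilde c^{\,i}_t$ is at most $g+C_1\delta+2/k$. This proves the first claim.

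\textit{Step 3: independence.} By Assumption \ref{as:mix}, two runs of $i^\circ$ from points of $\X$ can be coupled to meet within $k_0$ slots with probability at least $c_0$, and both are in $\X$ after these slots. Hence the law of the state after a probe is within total variation distance $(1-c_0)^{\lfloor k/k_0\rfloor}$ of the law obtained when the batch starts at $0$. Drawing from the latter law at every restart gives an independent instance with profile $q$. This changes the gap by at most $T(1-c_0)^{\lfloor k/k_0\rfloor}$, which is at most $1/T$ if $k\ge\log^2T$ and $T$ is large.
\end{proof}

\begin{lemma}[Gap of the ladder]\label{lem:ladder}
Consider one block of $\Ladder(h,B,\epsilon)$ in an instance with profile $q$. Let $m$ and $m_1,\dots,m_B$ be the averages of $\ell^*$ on the block and on its units. Let $\sigma^2=\frac1B\sum_l(m_l-m)^2$ and $\Lambda=\sum_{s=1}^{\epsilon^3B}q(sh)$. Then the expected loss of the block is at most
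\[
m+4\epsilon+\frac{\sigma^2}{\epsilon^4}+\frac1{\epsilon^2\Lambda}.
\]
\end{lemma}

\begin{proof}
We may assume that $m+\epsilon\le1$. Let $\theta^*$ be the multiple of $\epsilon$ in $[m+\epsilon,m+2\epsilon)$. An \textit{attempt} runs from a restart to the next failure or to the end of the block. Its unit losses sum to at most $\theta$ times its length, plus one if it fails. No failure occurs at $\theta=1$, so there are at most $\epsilon B$ failures. If $\theta$ never exceeds $\theta^*$, the loss of the block is therefore at most $m+3\epsilon$.

For $\theta$ to exceed $\theta^*$, there must be $\epsilon^2B$ attempts with threshold $\theta^*$. Apply Lemma \ref{lem:pass} to the numbers $m_l-m$. At most $B\sigma^2/\epsilon^2+\epsilon^3B$ attempts start at a unit that is not passing or is among the last $\epsilon^3B$ units.

Any other attempt with threshold $\theta^*$ lasts at least $s$ units if its path is locked for $sh$ rounds, for each $s\le\epsilon^3B$. Its conditional expected length is thus at least $\Lambda$. The lengths sum to at most $B$, so the expected number of such attempts is at most $B/\Lambda$. By Markov's inequality, $\theta$ exceeds $\theta^*$ with probability at most $\sigma^2/\epsilon^4+\epsilon+1/(\epsilon^2\Lambda)$. Since losses are at most one, the lemma follows.
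\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Fix $\delta$, and powers of two $1/\epsilon$ and $k\ge\max\{2,\kappa(\delta)\}$, all independent of $T$. Let $q$ be as in Lemma \ref{lem:red}. Since $p$ is non-increasing and not summable, $\sum_sq(sh)=\infty$ for every $h$. Starting from $h_0=1$, we can therefore choose powers of two $B_j$ and set $h_j=h_{j-1}B_j$ such that
\[
\sum_{s=1}^{\epsilon^3B_j}q(sh_{j-1})\ge\epsilon^{-3},\qquad j=1,\dots,\epsilon^{-5}.
\]
For large $T$, every $\Ladder(h_{j-1},B_j,\epsilon)$ belongs to $\mathcal R(L/k^2)$.

Let $\bar\sigma_j^2$ be the average of $\sigma^2$ over the blocks of the $j$-th strategy. The averages of $\ell^*$ on the nested blocks that contain a uniformly random round form a $[0,1]$-valued martingale. The mean squares of its increments are the $\bar\sigma_j^2$, so $\sum_j\bar\sigma_j^2\le1$. For a uniformly random $j$, Lemma \ref{lem:ladder} gives an expected gap of at most $6\epsilon$. By Lemma \ref{lem:red},
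\[
\limsup_{T\to\infty}\Reg_T(i)/T\le O(\epsilon+\delta+1/k),
\]
where the hidden constant does not depend on $\epsilon$, $\delta$ or $k$. The algorithm does not depend on them either, so the right-hand side can be made arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We may assume that $T$ is large. Let $\delta=1/\log T$, and let $k$ be the least power of two with $k\ge\max\{\log^2T,\kappa(\delta)\}$. Both $k$ and $\kappa(\delta)$ are polylogarithmic in $T$, so $K=L/k^2=T^{1/3-o(1)}$.

Let $\eta=(1-a)/2$. Since $1-\eta>a$, there is an integer $\alpha\ge4$ with
\[
(1-\eta)(\alpha-4)\ge a(\alpha+6)+2.
\]
Let $J$ be the largest power of two with $J^{(\alpha+6)J}\le K$, and let $B=J^\alpha$. Then $n_J=J^{(\alpha+6)J}$, so $\Tree(J,B)\in\mathcal R(K)$. By maximality, $J$ has order $\log T/\log\log T$, and $J^J\ge T^{\Omega(1)}$. Since $\Gamma\ge J^{\alpha-4}$,
\[
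\frac{2^J}{q(n_J)\Gamma^{(1-\eta)J}}\le\frac{\kappa(\delta)k^2\tau}{c_0}\,2^JJ^{-2J}=T^{-\Omega(1)}.
\]
Apply Lemma \ref{lem:tree} with $\epsilon=\sqrt{5\log_2J/(\eta J)}$, for which its third term equals $1/J$. On independent instances, the gap is $O(\sqrt{\log J/J})=O(\log\log T/\sqrt{\log T})$. Lemma \ref{lem:red} completes the proof.
\end{proof}

\section{Lower Bound Proof}\label{app:lower}

Let $\frac14=z_0>z_1>\cdots$ tend to zero. Suppose that, for some $C_z\ge1$ and $a_0\in(0,\frac12]$ and for all $s\ge0$,
\begin{equation}\label{zcond}
z_s-z_{s+1}\le C_z(z_{s+1}-z_{s+2}),\qquad z_s\le C_z(s+1)^{-a_0}.
\end{equation}
Put $Z_T=\sum_{s<T}z_s$.

\textbf{The dynamic.} Define $G$ on $[0,\frac12]$ by $G(0)=0$, $G(z_{s+1})=z_s$, $G=\frac12$ on $[\frac14,\frac12]$, and linear interpolation. It is non-decreasing, satisfies $G(e)\ge e$, and is Lipschitz by (\ref{zcond}).

Identify $\mathbb R^2$ with $\mathbb C$, and let $P$ be the projection onto the unit disc. Let $\ang:\mathbb C\to[0,\frac12]$ be a Lipschitz function equal to $|\arg x|/(2\pi)$ on the unit circle. For $u\in\mathbb R\times\mathbb R\times\mathbb C$ and $w=(w^0,w^1,w^2)\in\mathbb C^3$, with $w_{\max}=\sqrt3$, set
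\[
f(x,u,w)=\bigl(\clip(u^1)w^1+\clip(u^2)w^2\bigr)\exp\Bigl(2\pi\mathrm i\,G\bigl(\ang(P(x)\overline{w^0})\bigr)\Bigr)+u^3.
\]
The first term is a product of bounded Lipschitz functions, so $f$ is Lipschitz. The three controllers apply $(1,0,0)$, $(0,1,0)$ and $(0,0,\xi_t)$, where $\xi_t$ is uniform on the unit circle. All are ISS with $\rho=\sqrt3$, $\beta(0)=1$, and $\beta(t)=0$ for $t\ge1$. Controller 3 satisfies Assumption \ref{as:mix} with $c_0=k_0=1$ and $\nu_t$ uniform on the circle.

\textbf{The disturbances.} Let $x_0=\omega_0=1$. Draw independently a uniform sign $\chi$ and uniform points $\omega_1,\omega_2,\dots$ on the circle. Set
\[
w_0=(1,\chi\omega_1,-\chi\omega_1),\qquad w_t=(\omega_t,\omega_{t+1},\omega_{t+1})\quad(t\ge1).
\]
One of the controllers 1 and 2, denoted by $i^*$, has the nominal trajectory $\omega_t$. Write $e_t=\ang(x_t\overline{\omega_t})$. At time $0$, the other of the two gives $e_1=\frac12$. At times $t\ge1$, both give $e_{t+1}=G(e_t)$. Controller 3 makes $e_{t+1}$ uniform on $[0,\frac12]$.

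Let $s_\delta$ be the least $s$ with $2\pi z_s\le\delta$. If $e_t\le z_{s+s_\delta}$, then $i^*$ keeps the state within $\delta$ of its nominal trajectory for $s$ steps. Hence, for every realization of the disturbances,
\begin{equation}\label{prof}
\text{the measure in Definition \ref{def:shadow} for $i^*$ is at least }2z_{s+s_\delta}.
\end{equation}

\textbf{The costs.} Set
\[
c_1=\frac1{52C_z},\qquad D=\lceil2\log_2(2+Z_T)\rceil,\qquad\sigma^2=\frac{c_1}{64(D+1)},\qquad\Delta=\frac{a_0\sigma\ln2}{2}\le\frac14.
\]
Let $\zeta_{j,l}$ be independent variables with density $e^{-|\zeta|/\sigma}/(2\sigma)$, independent of the disturbances. Let $W_t=\sum_{j=0}^D\zeta_{j,\lfloor t/2^j\rfloor}$ and $\psi(e)=\min\{4e,1\}$, and define
\[
c_t(x,u)=\clip\Bigl(\tfrac12+W_t+\Delta\,\psi\bigl(\ang(x\overline{\omega_t})\bigr)\Bigr).
\]
These costs satisfy Assumption \ref{as:lip} with a constant independent of $T$.

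\begin{lemma}[Hiding a shift]\label{lem:shift}
Let $\Psi$ be a sequence that vanishes outside an interval of length $s\le2^D$, and is non-increasing with values in $[0,\Delta]$ on that interval. Then $\Prob(W-\Psi\in\mathcal A)\le(2s)^{a_0}\Prob(W\in\mathcal A)$ for every measurable set $\mathcal A$.
\end{lemma}

\begin{proof}
The sequence $\Psi$ is a nonnegative combination, of total weight at most $\Delta$, of indicators of intervals of length at most $s$. Each such interval is a disjoint union of at most $2\log_2(2s)$ dyadic intervals of length at most $2^D$. Thus $W-\Psi$ is obtained by shifting $(\zeta_{j,l})$ by a vector of $\ell_1$ norm at most $2\Delta\log_2(2s)$. This changes the density by a factor of at most $\exp(2\Delta\log_2(2s)/\sigma)=(2s)^{a_0}$.
\end{proof}

\begin{lemma}[Regret on the random instance]\label{lem:lower}
For $T\ge2$, every algorithm satisfies
\[
\E\,\Reg_T(i^*)\ge c_1\Delta T/2=\Omega\bigl(T/\sqrt{\log(2+Z_T)}\bigr).
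\]
\end{lemma}

\begin{proof}
Given $\chi$, $W$, the past and the selected controller, the next state $x_{t+1}$ is uniform on the circle and independent of $e_{t+1}$, because $\omega_{t+1}$ is fresh. We may therefore regard the observed states as part of the private randomness of the algorithm. Controller 3, used at time $t-1$, sets $e_t=E_t$, where the $E_t$ are i.i.d.\ uniform on $[0,\frac12]$ and independent of this randomness, of $\chi$, and of $W$. We then say that an \textit{episode} starts at time $t$. It lasts until the next episode starts or the horizon ends. Call a time $t$ \textit{near} if $e_t<\frac14$, and \textit{far} otherwise.

Fix $t\ge1$. Condition on the private randomness, on $\chi$, and on $E_1,\dots,E_{t-1}$. Let $\mathcal A_s(e)$ be the set of noise sequences $W$ for which, when $E_t=e$, an episode starts at $t$ and lasts at least $s$ steps. Put $P_s=\Prob(W\in\mathcal A_s(\frac12))$ and $S=\sum_sP_s$. If $e\ge\frac14$, then the whole episode is far, and its costs are the same as for $e=\frac12$. Hence the episode starting at $t$ contributes at least $S/2$ far times in expectation.

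For a general $e$, let $\Psi_{t+j}=\Delta(1-\psi(G^j(e)))$ for $0\le j<s$, and let $\Psi$ vanish elsewhere. The runs with $(W,e)$ and $(W-\Psi,\frac12)$ produce the same observations before time $t$ and, as long as the episode lasts, during its first $s$ steps. So $W\in\mathcal A_s(e)$ if and only if $W-\Psi\in\mathcal A_s(\frac12)$. Since $G(e)\ge e$, Lemma \ref{lem:shift} applies. With $s_1=2^D$, we obtain
\[
\Prob(W\in\mathcal A_s(e))\le\begin{cases}(2s)^{a_0}P_s&\text{if }s\le s_1,\\ (2s_1)^{a_0}P_{s_1}\le\sqrt2\,s_1^{-1/2}S&\text{if }s>s_1,\end{cases}
\]
where the second line uses that the sets $\mathcal A_s(e)$ decrease in $s$.

The $s$-th step of the episode is near only if $E_t<z_{s-1}$, which has probability $2z_{s-1}$. By (\ref{zcond}) and $s_1\ge Z_T^2$, the expected number of near times in the episode is at most
\[
2\sqrt2\,C_zS+2\sqrt2\,Z_Ts_1^{-1/2}S\le6C_zS.
\]
Now average over $E_1,\dots,E_{t-1}$ and sum over $t$. Given the private randomness and $\chi$, the expected number of near times in episodes is at most $12C_z$ times the expected number of far times in episodes.

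With probability at least $\frac12$, the controller used at time $0$ is not $i^*$. This event depends only on the private randomness and $\chi$. On it, every time $t\ge1$ outside the episodes is far. The expected number of far times is therefore at least $(T-1)/(26C_z)\ge c_1T$.

The algorithm never pays less than the nominal cost of $i^*$. It pays $\Delta$ more at every far time with $|W_t|\le\frac14$. By Chebyshev's inequality, $\Prob(|W_t|>\frac14)\le32\sigma^2(D+1)=c_1/2$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Some realization of the disturbances and costs attains the bound of Lemma \ref{lem:lower}. It remains to choose the sequence $z$.

For $p(s)=s^{-a}$ with $0<a\le1$, let $z_s=\frac14(1+s)^{-a}$. Then (\ref{zcond}) holds with $a_0=\min\{a,\frac12\}$. Since $1+s+s_\delta\le2s(1+s_\delta)$, we have $2z_{s+s_\delta}\ge s^{-a}z_{s_\delta}$. Moreover, $s_\delta\ge1$ and $z_{s_\delta}\ge z_{s_\delta-1}/2>\delta/(4\pi)$. By (\ref{prof}), $i^*$ is $p$-shadowable with $\kappa(\delta)=4\pi/\delta$. Finally, $Z_T\le T$ for $a<1$ and $Z_T=O(\log T)$ for $a=1$, which gives the last two bounds.

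For a summable $p$, let $V$ and $V'$ be independent nonnegative integer variables with $\Prob(V\ge s)=p(s)/2$ for $s\ge1$ and $\Prob(V'=s)=2^{-s-1}$ for $s\ge0$. Let $z_s=\frac14\Prob(V+V'\ge s)$. For all $s\ge0$,
\[
\Prob(V+V'=s+1)\ge\tfrac12\Prob(V+V'=s)>0.
\]
Hence $z$ is strictly decreasing, satisfies the first part of (\ref{zcond}), and has $z_{s+1}\ge z_s/2$. Since $\E(V+V')<\infty$, the sequence $z$ is summable. Being monotone, it is $O(1/(s+1))$, so the second part of (\ref{zcond}) holds with $a_0=\frac12$. Also $2z_{s+s_\delta}\ge2^{-s_\delta-2}p(s)$, so $i^*$ is $p$-shadowable with $\kappa(\delta)=2^{s_\delta+2}$. Since $Z_T$ is bounded, Lemma \ref{lem:lower} gives regret $\Omega(T)$.
\end{proof}

\end{document}
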